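# Compressed Decentralized Stochastic Gradient Methods over Arbitrary Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized nonconvex stochastic optimization in dimension $d$ when a link carries only $b$ bits per round and the network of $n$ agents may change arbitrarily in every round. In the known guarantees for such networks, the compression ratio $k\approx d/b$ *multiplies* a topology factor. This factor is $n^2$ or the inverse spectral gap for gossip, and $n$ for network coding. We show that the two costs only *add*.

A deterministic protocol computes the exact sum of the agents' quantized vectors in $O((n+k)\log n)$ rounds on every sequence of connected graphs. With bounded degrees and spectral gap $1-\rho$, it needs $\widetilde O(\frac1{1-\rho}+k)$ rounds. Both bounds are optimal up to logarithmic factors, even among protocols that know all future graphs. The protocol requires $b\ge\mathrm{poly}(n)$.

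With messages of polylogarithmic length, a randomized protocol takes $\widetilde O(n^2+d)$ rounds instead of $\widetilde O(n^2d)$. It sums scalars in $\widetilde O(n^{3/2})$ rounds, below the classical quadratic bound for time-varying graphs. We also prove an additive bound for directed networks. Consequently, a compressed momentum method attains linear speedup on arbitrarily heterogeneous data, and time variation costs only logarithmic factors compared with exact averaging on a fixed path.

## 1 Introduction

This paper concerns $n\ge2$ agents that jointly solve

$$
\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F_i(\mathbf x,\xi_i)]. \tag{1}
$$

Agent $i$ can sample only from $\mathcal D_i$, and these distributions may differ arbitrarily. All coordination passes through messages of limited length between neighbors. We impose the following condition.

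**Assumption 1.** Each $f_i$ is differentiable, $f$ is $L$-smooth, and $f(\mathbf 0)-\inf f\le\Delta$. Samples are independent, and $\nabla F_i(\mathbf x,\xi_i)$ is an unbiased estimate of $\nabla f_i(\mathbf x)$ with variance at most $\sigma^2$.

### 1.1 Motivation and challenges

Liu et al. (2025) ask whether a decentralized momentum or adaptive method can combine fast convergence, low communication cost and linear speedup. They analyze two such methods on a fixed graph. Their speedup begins after a number of iterations that grows as the graph mixes more slowly and as the compression becomes stronger. This raises a basic question: how large must the joint cost of topology and compression be?

Suppose that one vector fills $k$ messages. On a fixed graph, the agents can pipeline partial sums along a spanning tree, and the cost is of the order of the diameter plus $k$. A main reason to prefer gossip is that links fail and agents move, so that no tree persists. For arbitrary sequences of connected graphs, the best guarantees we know of are products, even with $k$ large: $n^2k$ rounds per average for gossip and $nk$ for network coding.

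The usual tools each meet an obstacle. Forwarding a partial sum requires a route, and good routes depend on future graphs. Copying it avoids routing but creates double counting. Random linear coding avoids both problems, but it mixes different coordinates, so a receiver generally cannot extract the sum before it has learned all $n$ vectors.

### 1.2 Our contributions

We make three contributions.

First, we determine the cost of exact summation over time-varying networks up to logarithmic factors, for messages of at least polynomial length in $n$ (Theorems 4.1 and 4.2). The main idea is that *no single agent needs to decode*. The agents exchange coded messages blindly and then learn which graphs occurred. In hindsight, half of the agents that held data have *jointly* received enough to determine the sum. Each of them applies its own part of the linear decoder and obtains a vector of the original length. This halves the number of summands.

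Second, we treat short messages and directed links (Theorems 4.3 and 4.4). With polylogarithmic messages, summing $d$ coordinates takes about $d$ rounds plus the time that gossip needs for one coordinate. One coordinate can be summed in $\widetilde O(n^{3/2})$ rounds, or $\widetilde O(n^{4/3})$ with bounded degrees. To our knowledge these are the first subquadratic bounds for exact summation with short messages on arbitrary connected sequences.

Third, we obtain a compressed heavy-ball method for (1) whose round complexity on every sequence of connected graphs is

$$
O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}\Big)+\widetilde O\Big(\Big(n+\frac db\Big)\frac{L\Delta}{\varepsilon^2}\Big)
$$

(Theorem 4.5). It needs no bound on the gradients or on the heterogeneity. Table 1 compares the cost of one averaging step.

| Method | Network | Messages | Rounds |
|---|---|---|---|
| Pipelined spanning tree | fixed | any | diameter $+\,k$ |
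| Gossip on blocks (Nedić et al., 2009, 2018) | varying | any | $k\cdot\min\{n^2,\frac1{1-\rho}\}$ |
| Coded all-to-all (Haeupler and Karger, 2011) | varying | long | $k\cdot n$ |
| **Theorem 4.1** | varying | long | $k+\min\{n,\frac D{1-\rho}\}$ |
| **Theorem 4.2 (lower bound)** | varying | any | $k+\min\{n,\frac1{1-\rho}\}$ |
| **Theorem 4.3** | varying | short | $d+n^2$, and $n^{3/2}$ if $d=1$ |
| **Theorem 4.4** | varying, directed | long | $k+n^6$ |

*Table 1: Worst-case rounds per average, without logarithmic factors. $D$ bounds the degrees. "Long" means at least $\mathrm{poly}(n)$ bits and "short" means polylogarithmically many bits.*

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbf J=\mathbf 1\mathbf 1^\top/n$. The Euclidean norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. A *symbol* is an element of the prime field $\mathbb F_p$. To *flood* information means that every agent who has it forwards it to all neighbors in every round. The notation $\widetilde O$ hides polylogarithmic factors, and $C$ is a sufficiently large universal constant.

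## 2 Related Work

### 2.1 Decentralized Stochastic Methods

Compressed gossip methods for fixed graphs include those of Koloskova et al. (2019), Zhao et al. (2022), Islamov et al. (2025) and Liu et al. (2025, 2026). They accept any contractive compressor, whereas we design the encoding ourselves. Tyurin (2026) obtains near-optimal methods for fixed networks with limited bandwidth by packing trees.

Without compression, near-optimal round complexities are known for fixed graphs (Lu and De Sa, 2021) and for time-varying graphs (Kovalev et al., 2021; Huang and Yuan, 2022). In the latter case one average costs $\widetilde O(\frac1{1-\rho})$ full vectors per link.

### 2.2 Averaging and Coding in Dynamic Networks

Local averaging takes $\widetilde O(n^2)$ rounds per coordinate on any connected sequence (Nedić et al., 2009, 2018). Olshevsky (2017) reduces this to nearly linear time on a fixed graph. For directed sequences, the general bounds for push-sum are exponential in $n$ (Nedić and Olshevsky, 2015).

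Kuhn et al. (2010) compute sums in $O(n^2)$ rounds with short messages. Their agents broadcast before seeing their neighbors and face an adaptive adversary. Theorem 4.3 does not cover that harsher model. Haeupler and Karger (2011) use network coding to spread $m$ long messages in $O(n+m)$ rounds, which gives $O(nk)$ for summation.

We borrow several tools.

- Lemma A.3 is the algebraic max-flow argument of Koetter and Médard (2003) and Ho et al. (2006), made deterministic through a large field as in Haeupler and Karger (2011).
- Ravi (1994) halves a set of terminals by pairing them in a fixed, known graph.
- Algorithm 2 builds on local load balancing (Aiello et al., 1993). Sending tokens to random centers before flooding appears in Ahmadi et al. (2019).
- Our directed protocol uses backpressure routing (Tassiulas and Ephremides, 1992; Awerbuch and Leighton, 1994).
- Modular quantization appears in Lu and De Sa (2020).

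The main new ingredient is joint decoding by a set of agents chosen in hindsight.

## 3 Decentralized Methods with Compressed Communication

In round $t$, each agent learns its neighbors in a graph $\mathcal G_t$, may compute one stochastic gradient, and sends at most $b$ bits to each neighbor. The messages of a round are simultaneous and may differ between neighbors. Agents know their own indices and the parameters below. They know nothing about future graphs.

**Assumption 2.** Every $\mathcal G_t$ is undirected and connected, with degrees at most $D$. It supports a doubly stochastic matrix $\mathbf W_t$ with $\|\mathbf W_t-\mathbf J\|_2\le\rho\le1$.

The values $D=n-1$ and $\rho=1$ are always valid, and with them the assumption asks only for connectivity. Our protocols never use $\mathbf W_t$.

In the *summation problem*, agent $i$ holds $\mathbf y_i\in\{0,\dots,Q-1\}^d$ with $Q\ge2$, and every agent must output $\sum_i\mathbf y_i\bmod Q$. Define

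$$
\Lambda=\min\Big\{n,\Big\lceil\frac{8D\ln n}{1-\rho}\Big\rceil\Big\},\quad M=nD\lceil\log_2(n+1)\rceil,\quad w=\lceil\log_2(nQ)\rceil,\quad k=\Big\lceil\frac{2dw}b\Big\rceil,
$$

with $\Lambda=n$ if $\rho=1$. The neighbor lists of one graph fit in $M$ bits.

### 3.1 Summation by Joint Decoding

Fix a prime $2^{b-1}<p<2^b$ and a public table of coefficients $\theta_{tuvj}\in\mathbb F_p$. Algorithm 1 sums vectors of $\Lambda$ symbols, and longer vectors are processed in batches. It maintains a publicly known set $S$ of *holders*, whose *shares* add up to the required sum.

> **Algorithm 1: Summation by joint decoding**
>
> **Input:** shares $\mathbf y_u\in\mathbb F_p^\Lambda$. Set $S=[n]$.
>
> **Procedure Mix:**
> 1. Agent $u$ starts a list $\mathbf a_u$ with its share, or with $\Lambda$ zeros if $u\notin S$.
> 2. For $t=0,\dots,6\Lambda-1$, agent $u$ sends $\sum_j\theta_{tuvj}a_{u,j}$ to each neighbor $v$. It appends the symbols it receives to $\mathbf a_u$, ordered by sender.
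> 3. For $\Lambda$ further rounds, the agents flood the neighbor lists seen in step 2.
>
> **While** $|S|>1$:
> 1. Run Mix.
> 2. From the recorded graphs, all agents compute the same set $Z$ (Lemma A.2) and matrices $\mathbf R_z$ (Lemma A.3).
> 3. Each $z\in Z$ sets $\mathbf y_z\leftarrow\mathbf R_z\mathbf a_z$. Set $S\leftarrow Z$.
>
> **Finish:** run Mix. Each agent $v$ recovers the last share by Lemma A.3 with $Z=\{v\}$.

### 3.2 Summation with Short Messages

Short messages cannot carry the history of the network, so we choose the surviving holders at random. Let $\kappa=\lceil C\log(ndQ/\delta)\rceil$, where $\delta$ is the allowed failure probability. Set $Z_0=[n]$. For $j=1,\dots,\kappa$, agent 1 stays in $Z_j$, and every other member of $Z_{j-1}$ stays independently with probability $1/2$.

Any surviving holder can absorb any coordinate of any share. Hence data need no addresses, and one scalar *height* $q_u$ per agent can steer them. For an edge $e=\{u,v\}$, let $D_e=\max\{\deg u,\deg v\}$ in the current graph. Put

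$$
\ell_j=\min\{n,\kappa2^j\},\qquad H_j=\min\{D\ell_j,12n\},\qquad N=2^{5\kappa}.
$$

> **Algorithm 2: Flow at level $j$ with integer stock $m$**
>
> **Input:** heights $q_u\in\{0,H_j\}$ that vanish on $Z_j$. Each $u\in Z_{j-1}\setminus Z_j$ has stock $s_u=m$. Set $\tau=4H_j\ell_j+8m\kappa$.
>
> **For** $4\kappa\tau$ rounds:
> 1. Each agent with stock moves $\min\{s_u,H_j-q_u\}$ from $s_u$ to $q_u$.
> 2. On every edge $e=\{u,v\}$ with $q_u>q_v$, the amount $\phi_e=\frac1N\big\lfloor N\min\{1,\frac{q_u-q_v}{2D_e}\}\big\rfloor$ moves from $q_u$ to $q_v$.
> 3. Heights in $Z_j$ are reset to zero.

Coordinates travel as tokens that follow this flow at random. Running the levels upward gathers the sum at agent 1. Running them downward, with an erasure code, distributes it. Appendix C gives the details.

### 3.3 Compressed Decentralized Heavy-ball Method

> **Algorithm 3: Heavy-ball method with modular summation**
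>
> **Input:** $\alpha,h>0$, $\beta\in[0,1)$ and integers $B,K,Q$. Set $\mathbf x^0=\mathbf m^{-1}=\mathbf 0$.
>
> **For** $r=0,\dots,K-1$, each agent $i$ does the following.
> 1. Average $B$ stochastic gradients at $\mathbf x^r$ and divide by $h$. Round each coordinate to an adjacent integer, independently and without bias, to obtain $\mathbf y_i$.
> 2. Compute $\mathbf y=\sum_i\mathbf y_i\bmod Q$ with a summation protocol, taking entries in $(-Q/2,Q/2]$.
> 3. Set $\mathbf g^r=h\mathbf y/n$, $\ \mathbf m^r=\beta\mathbf m^{r-1}+(1-\beta)\mathbf g^r$ and $\mathbf x^{r+1}=\mathbf x^r-\alpha\mathbf m^r$.

The local vectors may wrap around modulo $Q$ many times. Only their sum must lie in range, so heterogeneity does not affect the message length.

## 4 Convergence Analysis

We first bound the cost of summation and then apply the bounds to (1). All proofs are in the appendices.

### 4.1 Round Complexity of Summation

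**Theorem 4.1.** Let $b\ge\max\{8\Lambda M,w+1\}$. There is a coefficient table with which Algorithm 1 solves the summation problem in at most

$$
7(\Lambda+k)\lceil\log_2(2n)\rceil
$$

rounds, for all inputs and all graph sequences that satisfy Assumption 2.

Once the table is fixed, the protocol is deterministic and runs in polynomial time. The graphs may therefore be chosen by an adversary who sees the entire state. A uniformly random table works with probability at least $1-12n^32^{-6n}$.

**Theorem 4.2.** There are universal constants $D_0,c_0>0$ with the following property. Let $n\ge4$, $D\ge D_0$ and $1-\rho\le c_0$. On some sequence satisfying Assumption 2, every summation protocol with success probability at least $2/3$ needs

$$
\Omega\Big(\min\Big\{n,\frac1{1-\rho}\Big\}+\frac{d\log Q}b\Big)
$$

rounds, even if it knows the sequence in advance.

**Remark 1 (Optimality and other network models).** For $Q\ge n$, Theorem 4.1 is optimal within a factor $O(\log n)$ under connectivity alone. It is optimal within $O(\log^2n)$ for bounded degrees and any $\rho$ as in Theorem 4.2. If only the union of each block of $m$ consecutive graphs is connected, one treats a block as a round and pays a factor $m$. If an agent must send one common message to all neighbors, it concatenates its symbols and pays a factor $D$ in message length.

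**Theorem 4.3.** Suppose that the graph sequence satisfies Assumption 2 and is independent of the agents' random choices. With $b=O(\kappa^2)$ and success probability at least $1-\delta$, the summation problem can be solved

1. in $O((n^2+d)\kappa^4)$ rounds, for every $d$;
2. in $O(\min\{n^{3/2},D^{1/3}n^{4/3}\}\kappa^4)$ rounds, for $d=1$.

**Theorem 4.4.** Suppose instead that every $\mathcal G_t$ is a strongly connected directed graph, and that agents see their current in-neighbors and out-neighbors. If $b\ge C(n^3\log n+w)$, a deterministic protocol solves the summation problem in $O((k+n^6\log n)\log n)$ rounds.

### 4.2 Convergence Results of the Heavy-ball Method

**Theorem 4.5.** Let Assumption 1 hold, $\varepsilon^2\le L\Delta$ and $\delta\in(0,\frac12)$. Run Algorithm 3 with

$$
\alpha=\frac{1-\beta}{3L},\quad K=\Big\lceil\frac{8\Delta}{\alpha\varepsilon^2}\Big\rceil,\quad B=1+\Big\lfloor\frac{4\sigma^2}{n\varepsilon^2}\Big\rfloor,\quad h=\varepsilon\sqrt{\frac nd},\quad Q=\Big\lceil\sqrt{\frac{6Knd}\delta}\Big\rceil.
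$$

Use a summation protocol that takes $T_{\rm sum}$ rounds and fails with probability at most $\delta/K$. Then there is an event $\mathcal A$ of probability at least $1-2\delta$ on which all agents have identical iterates, and

$$
\frac1K\sum_{r=0}^{K-1}\mathbb E\big[\|\nabla f(\mathbf x^r)\|^2\mathbf 1_{\mathcal A}\big]\le\varepsilon^2 .
$$

The total number of rounds is $T=K(B+T_{\rm sum})$. In particular, under the conditions of Theorem 4.1 and for fixed $\beta$,

$$
T=O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}\Big(\Lambda+\frac{d\log(ndK/\delta)}b\Big)\log n\Big). \tag{2}
$$

**Remark 2 (Linear speedup and topology independence).** The first term of (2) has the optimal order (Arjevani et al., 2023). It dominates once $T\gtrsim nT_{\rm sum}^2L\Delta/\sigma^2$. For $k=n$ and connectivity alone, this threshold scales as $\widetilde O(n^3)$. With all-to-all coding it scales as $n^5$, and with gossip as $n^7$.

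When $k\ge\Lambda$, each link carries $\widetilde O(d)$ bits per iteration, whatever the topology. The parameters of Algorithm 3 do not depend on the graphs, and on $\mathcal A$ neither do its iterates. Since all agents obtain the same $\mathbf g^r$, step 3 may also be replaced by AMSGrad or another centralized update. No second moments need to be exchanged, provided $Q$ is large enough to prevent overflow.

## 5 Conclusion

On arbitrary time-varying networks, the costs of topology and of compression add. For long messages we have determined the round complexity of summation up to logarithmic factors, and this gives a compressed momentum method with the same additive cost.

Our lower bound concerns the summation step, so we do not claim that the second term of (2) is optimal among all optimization protocols. The protocols use agent indices and more memory than gossip, and we have not tested them numerically. It remains open whether $\widetilde O(n+k)$ rounds suffice with short messages or with directed links.

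## Appendix A. Round Complexity of Algorithm 1

A *chain* for graphs $\mathcal G_0,\dots,\mathcal G_{T-1}$ is a sequence of sets $A_0\subseteq\dots\subseteq A_T\subseteq[n]$. It *avoids* $Z$ if $A_T\cap Z=\emptyset$. Let $e_t$ count the edges of $\mathcal G_t$ that leave $A_t$, and let $c_t$ count those among them that end outside $A_{t+1}$. Call round $t$ *exceptional* if $c_t\le e_t/2$.

**Lemma A.1.** A chain with $A_0\ne\emptyset$ and $A_T\ne[n]$ has fewer than $\Lambda$ exceptional rounds. In particular, flooding finishes within $\Lambda$ rounds.

*Proof.* Connectivity gives $e_t\ge1$. In an exceptional round, at least $e_t/2$ edges end in $A_{t+1}\setminus A_t$, so the set grows. Hence there are fewer than $n$ such rounds.

Now let $\rho<1$. Put $a=|A_t|$ and $\mathbf v=\mathbf 1_{A_t}-\frac an\mathbf 1$. The entries of $\mathbf W_t$ are at most one, so

$$
e_t\ge\sum_{i\in A_t,\,j\notin A_t}(\mathbf W_t)_{ij}=\mathbf v^\top(\mathbf I-\mathbf W_t)\mathbf v\ge(1-\rho)\frac{a(n-a)}n .
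$$

An exceptional round adds $g\ge e_t/(2D)$ agents. It therefore multiplies the ratio $a/(n-a)$ by

$$
\frac{1+g/a}{1-g/(n-a)}\ge1+\frac{gn}{a(n-a)}\ge1+\frac{1-\rho}{2D}\ge e^{(1-\rho)/(4D)}.
$$

This ratio never decreases and stays in $(1/n,n)$. So there are fewer than $8D\ln n/(1-\rho)$ exceptional rounds.

During flooding, the informed sets form a chain with $c_t=0$. Every round is then exceptional until all agents are informed. ∎

In the rest of this appendix, chains have length $T=6\Lambda$. Call $(S,Z)$ *feasible* for a graph sequence if

$$
\sum_{t}c_t\ge\Lambda\,|A_0\cap S|\quad\text{for every chain that avoids }Z. \tag{3}
$$

**Lemma A.2.** Every pair $(\{u\},\{v\})$ is feasible. For every $S$ with $|S|\ge2$, one can compute in polynomial time a nonempty $Z\subset S$ such that $|Z|\le\lceil|S|/2\rceil$ and $(S,Z)$ is feasible.

*Proof.* Condition (3) is trivial unless $A_0\cap S\ne\emptyset$, and in that case Lemma A.1 applies. For singletons, it gives at least $5\Lambda$ rounds with $c_t\ge1$.

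For the second claim we use a standard pairing fact: *in a connected graph, any set of even size can be split into pairs joined by edge-disjoint paths.* To see this, start with any pairing and any paths. If two paths share an edge, delete it from both, and pair the four endpoints according to the end of that edge they reach. The total length drops, so the process terminates.

Let $S'$ be $S$, with one element removed if $|S|$ is odd. Pair $S'$ in this way in each of the $6\Lambda$ graphs. The pairings together form a $6\Lambda$-regular multigraph on $S'$.

Split $S'$ into two sides, and move any vertex that has fewer than half of its edges across the split. Each move enlarges the cut. At termination, every vertex is paired across the cut in at least $3\Lambda$ rounds. Let $P$ be the larger side and set $Z=S\setminus P$. Then $1\le|Z|\le\lceil|S|/2\rceil$.

Take a chain that avoids $Z$, so that $A_0\cap S\subseteq P$. If $u\in A_0\cap S$ is paired with a member of $Z$ in round $t$, their path contains an edge that leaves $A_t$. These paths are edge-disjoint, so $e_t$ is at least the number of such $u$. Each $u\in A_0\cap S$ is counted in at least $3\Lambda-\Lambda$ rounds that are not exceptional. Therefore

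$$
\sum_tc_t\ge\frac12\sum_{t\text{ not exceptional}}e_t\ge\Lambda|A_0\cap S|.\qquad∎
$$

**Lemma A.3.** Let $b\ge8\Lambda M$. With probability at least $1-12n^32^{-6n}$, a uniformly random table $\theta$ has the following property. For every graph sequence and every feasible $(S,Z)$, there are matrices $\mathbf R_z$ such that the lists produced by Mix satisfy

$$
\sum_{z\in Z}\mathbf R_z\mathbf a_z=\sum_{u\in S}\mathbf y_u\quad\text{for all shares }(\mathbf y_u)_{u\in S}. \tag{4}
$$

The matrices can be computed from $\theta$, $S$, $Z$ and the graphs.

*Proof.* Fix the graphs and a feasible pair. The stacked lists of $Z$ equal $\mathbf O(\theta)(\mathbf y_u)_{u\in S}$. The matrix $\mathbf O(\theta)$ has $\Lambda|S|$ columns, and its entries are polynomials in $\theta$ of degree at most $T=6\Lambda$.

Build a flow network on the vertices $(u,t)$, $0\le t\le T$, with the following arcs:

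- an arc of capacity $\Lambda$ from the source to $(u,0)$, for each $u\in S$;
- arcs of infinite capacity from $(u,t)$ to $(u,t+1)$, and from $(z,T)$ to the sink for each $z\in Z$;
- an arc of capacity one from $(u,t)$ to $(v,t+1)$, for each ordered pair of neighbors in $\mathcal G_t$.

The source side of a finite cut is a chain that avoids $Z$. Its capacity is $\Lambda|S\setminus A_0|+\sum_tc_t$, which is at least $\Lambda|S|$ by (3). Hence there is an integral flow of value $\Lambda|S|$.

Decompose this flow into one path per input symbol. Choose $\theta\in\{0,1\}$ so that each unit arc on a path forwards that path's symbol. Then every input symbol appears unchanged in some list of $Z$. Thus some $\Lambda|S|\times\Lambda|S|$ minor of $\mathbf O(\theta)$ is a nonzero polynomial. Its degree is at most $6\Lambda^2n\le6n^3$.

By the Schwartz–Zippel lemma, this minor vanishes at a random table with probability at most $6n^3/p$. There are at most $2^{6\Lambda M}4^n$ choices of graphs and sets. Since $p>2^{8\Lambda M-1}$ and $\Lambda M\ge4n$, the total failure probability is at most $12n^32^{-6n}<1$.

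For all other tables, $\mathbf O$ has full column rank. Gaussian elimination then gives $\mathbf R$ with $\mathbf R\mathbf O=[\mathbf I\ \cdots\ \mathbf I]$. Splitting the columns of $\mathbf R$ by agent yields (4). ∎

**Proof of Theorem 4.1.** Fix a table as in Lemma A.3. The record flooded by Mix has at most $6\Lambda M\le b$ bits, and it reaches everyone by Lemma A.1. With a fixed rule for ties, all agents compute the same $Z$ and $\mathbf R_z$.

By Lemma A.2 and (4), each pass of the loop preserves the sum and reduces $|S|$ to at most $\lceil|S|/2\rceil$. The final Mix delivers the sum to every agent. One batch therefore takes at most $7\Lambda\lceil\log_2(2n)\rceil$ rounds.

To encode the inputs, pack $\lfloor(b-1)/w\rfloor\ge b/(2w)$ coordinates into each symbol as digits in base $2^w$. Adding $n$ such symbols causes no carry and no reduction modulo $p$. Each input takes at most $k$ symbols, so $\lceil k/\Lambda\rceil$ batches suffice. Finally, $\Lambda\lceil k/\Lambda\rceil\le\Lambda+k$. ∎

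## Appendix B. The Lower Bound

**Proof of Theorem 4.2.** We use a bounded-degree version of the moving bottleneck of Kovalev et al. (2021). Bounded-degree expanders exist on every number of vertices (see Hoory et al., 2006). That is, there are graphs with degrees below a constant $D_0$ that satisfy $\sum_i(x_i-\bar x)^2\le C\sum_{\{i,j\}\in E}(x_i-x_j)^2$ for all $\mathbf x$.

Let $1\le m\le n/2$. In round $t=1,\dots,m$, place an expander on $A=[t]$ and another on its complement $A'$, and join them by the edge $\{t,t+1\}$. Keep the last graph in all later rounds.

Let $V_A$ and $V_{A'}$ be the sums of squared deviations of $\mathbf x$ from its means $\bar x_A$ and $\bar x_{A'}$ on the two parts. Then

$$
\sum_i(x_i-\bar x)^2\le V_A+V_{A'}+m(\bar x_A-\bar x_{A'})^2\le(1+3m)(V_A+V_{A'})+3m(x_t-x_{t+1})^2 .
$$

So the Laplacian $\mathbf L_t$ has second eigenvalue $\Omega(1/m)$. The matrix $\mathbf W_t=\mathbf I-\mathbf L_t/(2D_0)$ is positive semidefinite and satisfies $\|\mathbf W_t-\mathbf J\|_2\le1-c_0/m$ for a constant $c_0>0$. Hence Assumption 2 holds with $m=\lfloor\min\{n/2,c_0/(1-\rho)\}\rfloor$.

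Let $\mathbf y_1$ be uniform and let the other inputs be zero. After round $t\le m$, only agents $1,\dots,t+1$ have any information about $\mathbf y_1$. Since $m+1<n$, agent $n$ needs more than $m$ rounds.

Moreover, for fixed random bits, agent $n$ can see at most $2^{D_0(b+1)T}$ different transcripts in $T$ rounds. Its success probability is at most this number divided by $Q^d$. Thus $T=\Omega(d\log Q/b)$. ∎

## Appendix C. Round Complexity of Algorithm 2

Throughout this appendix, write $\ell=\ell_j$ and $H=H_j$.

**Lemma C.1.** Fix a connected graph and a level $j\ge1$. With probability at least $1-3n^22^{-\kappa}$, every $u\notin Z_j$ has a path $\pi_u$ to $Z_j$ such that:

1. $\sum_{e\in\pi_u}D_e\le H$;
2. each edge lies on at most $2\ell$ of the paths;
3. each edge lies on at most $2\kappa$ of the paths with $u\in Z_{j-1}$.

*Proof.* Take a breadth-first tree rooted at agent 1, and list its vertices in depth-first preorder. A *run* is a maximal interval of this list that misses $Z_j$. The *target* of $u$ is the member of $Z_j$ just before its run. Let $\pi_u$ follow the tree from $u$ toward its target until it first meets $Z_j$.

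A fixed set of $\kappa2^j$ vertices misses $Z_j$ with probability at most $e^{-\kappa}$. Given $Z_{j-1}$, a fixed set of $\kappa$ of its members misses $Z_j$ with probability at most $2^{-\kappa}$. Take a union bound over tree paths and intervals. With the stated probability, each $\pi_u$ has at most $\ell$ edges, and each run has at most $\ell$ vertices and at most $\kappa$ members of $Z_{j-1}$.

The subtree below a tree edge is an interval of the list. The path $\pi_u$ can use that edge only if an end of this interval separates $u$ from its target. This confines $u$ to at most two runs, which proves claims 2 and 3.

Clearly $\sum_{e\in\pi_u}D_e\le D\ell$. Also, any vertex is adjacent to at most three vertices of a shortest path, so the degrees along a shortest path sum to at most $3n$. Each $\pi_u$ consists of at most two shortest paths, and each vertex lies on at most two of its edges. Hence the sum is also at most $12n$. ∎

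**Lemma C.2.** Let $m\le8(d+\kappa)$, and suppose that the paths of Lemma C.1 exist in every round. Then the heights in Algorithm 2 remain in $[0,H]$, and at the end $\sum_u(q_u+s_u)\le2^{-\kappa}$.

*Proof.* Let $\Psi=\|\mathbf q\|^2+2H\sum_us_u$. Steps 1 and 3 do not increase $\Psi$. After step 1, put

$$
x_e=|q_u-q_v|,\qquad E_e=\min\{x_e,\ x_e^2/(2D_e)\},\qquad E=\sum_eE_e .
$$

Step 2 maps $\mathbf q$ to $(\mathbf I-\mathbf L)\mathbf q$, where $\mathbf L$ is the Laplacian with weights $\phi_e/x_e\le1/(2D_e)$ on the edges with $x_e>0$. The weighted degrees are at most $1/2$. So the new heights are convex combinations of the old ones, and $\mathbf 0\preceq\mathbf L\preceq\mathbf I$. Thus $\|\mathbf q\|^2$ decreases by at least

$$
\mathbf q^\top\mathbf L\mathbf q=\sum_e\phi_ex_e\ge E-n^2H/N .
$$

For $\lambda\in[0,1]$ we have $E_e\ge\lambda x_e-\lambda^2D_e/2$. Also $\sum_{e\in\pi_u}x_e\ge q_u$, because heights vanish on $Z_j$. Summing along $\pi_u$ with $\lambda=q_u/H$ gives

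$$
\sum_{e\in\pi_u}E_e\ge\frac{q_u^2}{2H}. \tag{5}
$$

By claim 2 of Lemma C.1, this implies $\|\mathbf q\|^2\le4H\ell E$. An agent with positive stock has $q_u=H$, so (5) and claim 3 show that there are at most $4\kappa E/H$ such agents. Hence $2H\sum_us_u\le8m\kappa E$, and so $\Psi\le\tau E$.

Each round therefore gives $\Psi_{\rm new}\le(1-1/\tau)\Psi+n^2H/N$. For large $C$, both the initial value of $\Psi$ and $\tau n^2H$ are at most $2^\kappa$. After $4\kappa\tau$ rounds we get $\Psi\le2^{1-4\kappa}$. The remaining mass is at most $\sqrt{n\Psi}+\Psi\le2^{-\kappa}$. ∎

**Proof of Theorem 4.3.** Fix the graph sequence. Condition on sets $Z_j$ for which $Z_\kappa=\{1\}$ and the conclusion of Lemma C.1 holds in every round. All heights, stocks and flows are then deterministic multiples of $1/N$.

*Moving tokens.* Tokens follow the mass. Whenever a fraction of the mass in a stock or a height moves, each token there moves with it independently, with probability equal to that fraction. By induction, if the expected number of tokens equals the mass initially, it does so everywhere at all times.

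This needs only one exchange per round. An agent $u$ with mass $\mu_u$ divides it into $N\mu_u$ cells, and reserves $\lfloor N\min\{1,\mu_u/\deg u\}\rfloor$ separate cells for each neighbor. Each token picks a uniform cell. The agent sends each neighbor its height, its degree, and the tokens in that neighbor's cells together with their cell numbers. Both ends then compute $\phi_e$. If mass flows out of $u$, the tokens in the first $N\phi_e$ reserved cells change hands, and the others stay.

The number of tokens in a message is a sum of independent indicators with mean at most one. It exceeds $\kappa$ with probability at most $2^{-\kappa}$. Each token has $O(\kappa)$ bits, so $b=O(\kappa^2)$ suffices.

*Gathering.* For $j=1,\dots,\kappa$, run Algorithm 2 with $m=d$, zero initial heights and $\mu_u=q_u$. Each agent in $Z_{j-1}\setminus Z_j$ places $d$ tokens of the form (coordinate, value) in its stock. Members of $Z_j$ add arriving tokens to their shares modulo $Q$. By Lemma C.2 and Markov's inequality, all tokens are absorbed with probability at least $1-2^{-\kappa}$. After the last level, agent 1 holds the sum.

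*Distributing.* View the sum as a polynomial of degree less than $d$ over a prime field with $O(\kappa)$-bit elements. For $j=\kappa,\dots,1$, suppose that all members of $Z_j$ know this polynomial. Run Algorithm 2 with $m=8(d+\kappa)$ and initial height $H$ outside $Z_j$.

The tokens now follow the complementary mass $\mu_u=H-q_u$. This mass is created only in $Z_j$, initially and in step 3. It crosses edges in the reverse direction, and agents with stock collect it in step 1. The reserved cells still suffice, because $\phi_e\le(H-q_v)/\deg v$ when $q_u>q_v$.

Each newly created cell carries a token with probability $1/N$, independently. The token is the value of the polynomial at a point that encodes the creator, the round and the cell. There are $2^{O(\kappa)}$ such triples, so the points can all be distinct.

By Lemma C.2, each $u\in Z_{j-1}\setminus Z_j$ collects mass at least $m-1\ge7(d+\kappa)$. By the Chernoff bound, it collects at least $d$ tokens with probability at least $1-2^{-\kappa}$. It then recovers the polynomial by interpolation.

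*Counting rounds.* Level $j$ takes $O(\kappa H_j\ell_j+(d+\kappa)\kappa^2)$ rounds, and $H_j\ell_j\le12n^2$. Summing over the levels gives the bound in part 1. The total failure probability is $O(n^22^{-\kappa})$ times the number of rounds, which is at most $\delta$ for large $C$.

For part 2, stop gathering after level $j$. With probability at least $1-2^{-\kappa}$, we have $|Z_j|=O(n2^{-j}+\kappa)$. Announce the remaining shares one at a time. In each block of $n$ rounds, every agent forwards the unannounced share with the smallest holder index that it knows. The total number of rounds is

$$
O\big(\kappa^4(\min\{D4^j,\,n2^j\}+n^22^{-j}+n)\big).
$$

Choose $2^j$ within a factor two of $\sqrt n$ or of $(n^2/D)^{1/3}$. ∎

## Appendix D. Directed Networks

**Proof of Theorem 4.4.** Use symbols of $\lfloor b/2\rfloor$ bits, so that an input has $k'=O(k)$ symbols. The rest of each message carries a short header and the known parts of the last $n$ adjacency matrices. In round $t$, everyone therefore knows all graphs up to $\mathcal G_{t-n}$. For each of the $k'$ symbol positions we maintain a public set of holders, and we show how to halve all of these sets.

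*Jobs.* Work in epochs of $T=2^{10}n^6$ rounds, each followed by $n$ rounds in which the graph records finish spreading. In each round $t\ge n$ of an epoch, launch a *job* for one position, cycling through the positions that still have to be halved.

For this job, take a spanning tree of $\mathcal G_{t-n}$ directed toward agent 1. Pair all but at most one of the holders by edge-disjoint paths in this tree, as in Lemma A.2. The two members of a pair have directed paths to their lowest common ancestor, and all these paths are arc-disjoint. Each member creates a token with a copy of its share, addressed to that ancestor.

The job succeeds if all its tokens arrive within the epoch. For each position, the first successful job makes the ancestors and the unpaired holder the new holders. All other tokens are discarded when the epoch ends.

*Routing.* Let $q_z^t(u)$ count the tokens at $u$ addressed to $z$ at the start of round $t$. It is zero if $u=z$ or $t\le0$. Queues are served in a fixed order that ignores token values, so everyone can compute $q^{t-n}$. Each count changes by at most $n$ per round, and hence $|q^t_z(u)-q^{t-n}_z(u)|\le n^2$.

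On an arc $(u,v)$, choose $z$ to maximize $q_z^{t-n}(u)-q_z^{t-n}(v)$. Send a token addressed to $z$ if this difference is at least $2n^2$. In that case $q_z^t(u)\ge n^2$, so enough tokens are present.

*Backlog.* Define

$$
\Phi_t=\sum_{u,z}q_z^t(u)^2,\qquad\omega_t=\sum_{(u,v)\in\mathcal G_t}\max_z\big(q_z^t(u)-q_z^t(v)\big)_+ ,
$$

with $\omega_t=0$ for $t<0$. On each arc, the current difference for the token sent (zero if none is sent) is at least that arc's term in $\omega_t$ minus $4n^2$.

At most $n$ tokens are created in round $t$. Their values $q_z^{t-n}(u)$ telescope along arc-disjoint paths of $\mathcal G_{t-n}$, so they sum to at most $\omega_{t-n}$. Their current values therefore sum to at most $\omega_{t-n}+n^3$. Expanding the squares gives

$$
\Phi_{t+1}-\Phi_t\le2(\omega_{t-n}+n^3)-2(\omega_t-4n^4)+n^4\le2(\omega_{t-n}-\omega_t)+11n^4 .
$$

Thus $\Phi_T\le11n^4T$. At most $n\sqrt{\Phi_T}\le(T-n)/8$ tokens remain, so at most one eighth of the jobs fail.

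*Counting rounds.* Suppose that $m$ positions are pending. If $m\ge T-n$, the epoch halves the holder sets of at least $\frac78(T-n)$ of them. Otherwise each position receives at least $(T-n)/(2m)$ jobs, and at most $m/4$ positions remain pending. Halving all sets thus takes $O(k'+T\log T)$ rounds. After $\lceil\log_2n\rceil$ repetitions, each position has a single holder.

Lemmas A.1 and A.3 and the singleton case of Lemma A.2 hold for directed graphs with $\Lambda=n$ and $D=n-1$. Their proofs are unchanged if one counts outgoing arcs. Each agent can therefore broadcast its totals in batches of $n$ symbols. There are at most $k'/n+n$ batches, which take $O(k'+n^2)$ further rounds. ∎

## Appendix E. Convergence Rate Results of Algorithm 3

**Proof of Theorem 4.5.** First consider the ideal method in which step 2 returns the exact integer sum. Its estimate $\mathbf g^r$ is conditionally unbiased, with variance at most

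$$
\frac{\sigma^2}{nB}+\frac{dh^2}{4n}\le\frac{\varepsilon^2}2 .
$$

Put $G=\sum_{r<K}\mathbb E\|\nabla f(\mathbf x^r)\|^2$ and $V=\sum_{r<K}\mathbb E\|\mathbf g^r\|^2$. Then $V\le G+K\varepsilon^2/2$, and convexity gives $\sum_{r<K}\mathbb E\|\mathbf m^{r-1}\|^2\le V$.

We use the standard auxiliary sequence $\mathbf z^r=\mathbf x^r-\frac{\alpha\beta}{1-\beta}\mathbf m^{r-1}$. It satisfies $\mathbf z^0=\mathbf 0$ and $\mathbf z^{r+1}=\mathbf z^r-\alpha\mathbf g^r$. By smoothness,

$$
\langle\nabla f(\mathbf z^r),\nabla f(\mathbf x^r)\rangle\ge\tfrac12\|\nabla f(\mathbf x^r)\|^2-\tfrac12L^2\|\mathbf z^r-\mathbf x^r\|^2 .
$$

Summing the descent inequality along $\mathbf z^r$ yields

$$
\frac\alpha2G\le\Delta+\frac\alpha2\Big(L\alpha+\frac{L^2\alpha^2}{(1-\beta)^2}\Big)V\le\Delta+\frac\alpha4V .
$$

It follows that $G\le4\Delta/\alpha+K\varepsilon^2/2\le K\varepsilon^2$ and $V\le\frac32K\varepsilon^2$.

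Reduction modulo $Q$ changes the sum only if $\|\mathbf g^r\|_\infty\ge hQ/(2n)$. By Markov's inequality, this happens in some iteration of the ideal method with probability at most

$$
\frac{4n^2V}{h^2Q^2}\le\frac{6Knd}{Q^2}\le\delta .
$$

Run both methods with the same samples and rounding variables. Let $\mathcal A$ be the event that no such overflow occurs and no summation fails. Then $\Pr(\mathcal A)\ge1-2\delta$, and on $\mathcal A$ every agent follows the ideal iterates. This proves the gradient bound.

Each iteration takes $B+T_{\rm sum}$ rounds. Since $w=O(\log(ndK/\delta))$, Theorem 4.1 gives (2). ∎
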